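# An exact eigenvalue threshold for NMF over ellipsoids, with applications in network modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be an $n\times n$ rank-$K$ matrix with entries $\theta_i\theta_j(1+x_i'Mx_j)$, where $\theta_i>0$, $\|x_i\|\le1$, and $M$ is symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_{K-1}$, of which $m$ are negative. When is $\Omega=ZPZ'$ for non-negative $Z\in\mathbb R^{n,K}$ and $P\in\mathbb R^{K,K}$? Jin (2022) gave sufficient conditions corresponding to the case where all $|\mu_k|$ are equal. We find the exact threshold for every $M$. A factorization exists for all choices of the $x_i$ if and only if some symmetric non-negative $K\times K$ matrix has eigenvalues $1=\tau_1\ge\dots\ge\tau_K$ for which the ratios $\mu_k/\tau_{k+1}$ are positive and sum to at most $1$. Apart from a boundary case, we also determine which prescribed matrices $P$ work for all choices of the $x_i$. The threshold has a closed form when $m\le K/2$, $m=K-1$ or $K\le5$. In general it is NP-hard to evaluate, but an explicit formula gives it within a factor $9/8$. We apply these results to the Degree-Corrected Mixed-Membership (DCMM) network model.

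## 1 Introduction

Let $n\ge K\ge2$ and $0\le m\le K-1$. Consider a rank-$K$ matrix
$$\Omega(i,j)=\theta_i\theta_j(1+x_i'Mx_j),\qquad \theta_i>0,\quad x_i\in\mathbb R^{K-1},\quad\|x_i\|\le1,\tag{1.1}$$
where $M$ is symmetric and non-singular with $m$ negative eigenvalues. Any centered ellipsoid can replace the unit ball, since its shape can be absorbed in $M$. We study the following question on *Non-negative Matrix Factorization (NMF)*:
$$\text{For which }M\text{ does every }\Omega\text{ in (1.1) equal }ZPZ'\text{ with non-negative }Z\in\mathbb R^{n,K},\ P\in\mathbb R^{K,K}?\tag{1.2}$$

**Definition 1.1** *The words non-negative and positive refer to the entries of a matrix. As in [10], the NMF problem is called solvable for $\Omega$ if a pair $(Z,P)$ as in (1.2) exists.*

Section 1.1 recalls the network models behind the question, and Section 1.2 reviews earlier work.

### 1.1 Rank-$K$ network models and the DCMM model

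In a rank-$K$ network model, distinct nodes $i$ and $j$ are joined independently with probability $\Omega(i,j)$. An example is the generalized random dot product graph [19], where $\Omega=YJY'$ and $J$ is diagonal with entries $\pm1$.

The DCMM model has $\Omega=\Theta\Pi P\Pi'\Theta$. Here $\Theta$ is a positive diagonal matrix of degree parameters, the rows of $\Pi$ are membership weights, and the non-negative matrix $P$ describes the $K$ communities. Normalizing the rows of $Z$ shows that a rank-$K$ matrix without zero rows has this form exactly when its NMF problem is solvable.

### 1.2 How far can the existing conditions be relaxed?

Suppose $\Omega$ is symmetric, non-negative and irreducible. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_K$ be its nonzero eigenvalues, with orthonormal eigenvectors $\xi_k$, and put $r_i(k)=\xi_{k+1}(i)/\xi_1(i)$. Jin [10, Theorems 2.4–2.5] proved solvability when
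$$\sum_{k=1}^{K-1}|\lambda_{k+1}|\,r_i^2(k)\le\frac{\lambda_1}{a_m(K-1)}\qquad\text{for all }i.\tag{1.3}$$
The constant $a_m$ is $1$ for $m\le K/2$ and is $K-1$ for $m=K-1$. He deduced that a rank-$K$ model is eventually a DCMM model if
$$\text{(A) }\max_i\|r_i\|\text{ is bounded},\qquad\text{(B) }\max_{k\ge2}|\lambda_k/\lambda_1|\to0.$$

Condition (1.3) places the latent positions in a circular cone. So do the complete positivity criterion of So and Xu [20] for $m=0$ and the later criterion of Jin, Ke, Tang and Wang [12, Theorem 1.1]. In the notation of (1.1), these results take all eigenvalues of $M$ to have the same magnitude. Kokol Bukovšek and Šmigoc [13, Theorem 3.1] showed that increasing $\lambda_1$ sufficiently always makes the problem solvable.

These works leave open the exact trade-off between (A) and (B). They also do not say which community matrices $P$ can occur.

### 1.3 Results and contributions

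We answer (1.2) for all $K$, $m$ and $M$ (Corollary 2.1). The answer is an optimization over the spectra of symmetric non-negative matrices. Describing those spectra is the symmetric non-negative inverse eigenvalue problem, which is open for general $K$; see [11] for recent work. The main steps are a construction and a matching lower bound for each prescribed $P$ (Theorems 2.1–2.2).

For example, put $R=\max_i\|r_i\|$. The NMF problem is solvable if
$$R^2\sum_{k\ge2}|\lambda_k|\le\lambda_1\quad(m\le K/2),\qquad\qquad R\sum_{k\ge2}\sqrt{|\lambda_k|}\le\sqrt{\lambda_1}\quad(m=K-1).$$
For $K\ge3$ and each such spectrum with $(K-1)\max_{k\ge2}|\lambda_k|<\lambda_1$, no larger $R$ guarantees solvability. If the $r_i$ fill a ball and one of $|\lambda_2|,\dots,|\lambda_K|$ dominates the others, the gain over (1.3) approaches a factor $K-1$ in the first case and $(K-1)^2$ in the second.

The construction in [10] rotates the latent positions by a specially designed orthogonal matrix. We instead minimize a potential over all matrices $U$ with $UPU'=\mathrm{diag}(1,M)$. At a minimizer, all facets of the resulting simplex are equally far from the origin. Equalizing norms by minimization is a familiar idea from the work of Barthe [2] and Forster [6]. The potential used here appears to be new.

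Without the symmetry requirement, NMF amounts to nesting a simplex between two convex bodies, and trace criteria are known for concentric ellipsoids. For $K=4$ they arise in two-qubit separability [8, 9]. To our recollection, they also appear in general dimension in work of Gibson, Saldanha and Tomei on Poncelet-type theorems. We therefore do not claim the necessity of $\sum|\mu_k|\le1$ as new.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The relation $A\succeq B$ means that $A-B$ is positive semi-definite. The eigenvalues of $M$ are $\mu=(\mu_1,\dots,\mu_{K-1})$, and those of a symmetric $P$ are $\tau_1(P),\dots,\tau_K(P)$, both in decreasing order.

## 2 Main results on NMF

Let $\mathcal P_{K,m}$ be the set of symmetric, non-negative, non-singular $K\times K$ matrices with exactly $m$ negative eigenvalues. For $P\in\mathcal P_{K,m}$, define
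$$c(\mu,P)=\tau_1(P)\sum_{k=1}^{K-1}\frac{\mu_k}{\tau_{k+1}(P)}.\tag{2.1}$$
Every term in this sum is positive. With $D$ ranging over diagonal matrices with positive diagonal, put
$$\psi(\mu,P)=\inf_Dc(\mu,DPD),\qquad\Phi(\mu)=\inf_{P\in\mathcal P_{K,m}}c(\mu,P).\tag{2.2}$$
Both are positively homogeneous of degree one in $\mu$. Since $|\tau_k(P)|\le\tau_1(P)$, we have $\psi(\mu,P)\ge\Phi(\mu)\ge\sum_k|\mu_k|$. All theorems are proved in the supplement.

**Theorem 2.1** *Let $\Omega$ be as in (1.1).*

*(a) If $P\in\mathcal P_{K,m}$ and $\psi(\mu,P)<1$, then $\Omega=ZPZ'$ for a positive $Z\in\mathbb R^{n,K}$.*

*(b) If $\Phi(\mu)\le1$, then the NMF problem is solvable for $\Omega$.*

The matching lower bound covers every factorization, however it is constructed.

**Theorem 2.2** *Let $\Omega$ be as in (1.1), and suppose that the convex hull of the $x_i$ contains the centered ball of radius $\rho>0$. If $\Omega=ZPZ'$ with non-negative $Z\in\mathbb R^{n,K}$ and $P\in\mathbb R^{K,K}$, then $P\in\mathcal P_{K,m}$ and $\psi(\mu,P)\le\rho^{-2}$.*

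Finite sets of unit vectors achieve every $\rho<1$. This gives the answer to (1.2).

**Corollary 2.1** *Fix $M$. The NMF problem is solvable for all $n$ and all $\Omega$ in (1.1) if and only if $\Phi(\mu)\le1$.*

**Remark 1.** Under (1.3), $\Omega$ has the form (1.1) with $|\mu_k|=1/[a_m(K-1)]$. The matrix $P$ constructed in [10] has eigenvalues $a_m,\pm1,\dots,\pm1$, so $c(\mu,P)=1$. Thus (1.3) corresponds to one choice of ellipsoid and one choice of $P$.

**Remark 2.** Centering the ellipsoid loses little. Suppose $\Omega(i,j)=y_i'Gy_j$ with $G$ symmetric, the $y_i$ are nonzero vectors of an elliptic cone $C$, and $y'Gz>0$ for all nonzero $y,z\in C$. Choose coordinates in which $C=\{y:y(1)\ge0,\ y'Ly\ge0\}$, where $L=\mathrm{diag}(1,-1,\dots,-1)$. Then $LG$ maps $C\setminus\{0\}$ into the interior of $C$, so by Brouwer's theorem it has an eigenvector there. In an $L$-orthonormal basis starting with this vector, $G$ is a positive multiple of some $\mathrm{diag}(1,M)$. This gives (1.1), with $C$ corresponding to the unit ball.

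### 2.1 The threshold in terms of the eigenvalues of $\Omega$

Use the notation of Section 1.2. Since $\sum_i\xi_1^2(i)\|r_i\|^2=K-1$, any upper bound $R$ on the $\|r_i\|$ satisfies $R^2\ge K-1$.

**Theorem 2.3** *Fix $K\ge3$, $R\ge\sqrt{K-1}$, and nonzero numbers $\lambda_1>\lambda_2\ge\dots\ge\lambda_K$ with $\lambda_1>0$. Consider the symmetric, non-negative, irreducible matrices of all sizes that have these nonzero eigenvalues and satisfy $\max_i\|r_i\|\le R$. The NMF problem is solvable for all of them if*
$$R^2\,\Phi(\lambda_2,\dots,\lambda_K)\le\lambda_1.\tag{2.3}$$
*If (2.3) fails and $(K-1)\max_{k\ge2}|\lambda_k|<\lambda_1$, then the class contains a positive matrix for which it is not solvable.*

The extra assumption only serves to make the counterexample positive. It eventually holds under (B).

### 2.2 Evaluating the threshold

Let $p=K-m$, and let $\mu_+$ be the sum of the positive $\mu_k$. Write the negative ones as $-b_1^2,\dots,-b_m^2$, where $b_1\ge\dots\ge b_m>0$. Define
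$$\underline\Phi(\mu)=\mu_++\min\Big\{\sum_j\frac{b_j^2}{s_j}:0<s_j\le1,\ \sum_js_j\le p\Big\},$$
$$\overline\Phi(\mu)=\mu_++\min_{I_1,\dots,I_p}\ \sum_{g=1}^p\Big(\sum_{j\in I_g}b_j\Big)^2.$$
The second minimum is over partitions of $\{1,\dots,m\}$ into $p$ possibly empty groups. It also occurs in a different extremal problem [15].

The first minimum is the squared $p$-support norm of $b$ [1, 16]. For $m>p$, let $\ell\ge0$ be the smallest integer with $(p-\ell)b_{\ell+1}\le\sum_{j>\ell}b_j$. Then
$$\underline\Phi(\mu)=\mu_++\sum_{j\le\ell}b_j^2+\frac1{p-\ell}\Big(\sum_{j>\ell}b_j\Big)^2.\tag{2.4}$$

**Theorem 2.4** *For every $\mu$, we have $\underline\Phi(\mu)\le\Phi(\mu)\le\overline\Phi(\mu)\le\frac98\underline\Phi(\mu)$. Moreover,*
$$\Phi(\mu)=\overline\Phi(\mu)=\begin{cases}\sum_k|\mu_k|,&m\le K/2,\\[2pt] \big(\sum_k\sqrt{|\mu_k|}\big)^2,&m=K-1,\\[2pt] \mu_++b_1^2+(b_2+b_3)^2,&(K,m)=(5,3).\end{cases}$$
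*These cases include all $K\le5$.*

If $m>K/2$, the $s_j$ cannot all equal $1$, so $\Phi(\mu)>\sum_k|\mu_k|$. The dividing line $m=K/2$ found in [10] is therefore intrinsic to the problem, for every spectrum.

### 2.3 The case of $K/2<m<K-1$

One might expect $\Phi=\overline\Phi$ in general. This first fails at $K=6$.

**Theorem 2.5** *(a) For $K=6$ and $\mu=(\epsilon,-\epsilon,-1,-1,-1)$ with $\epsilon>0$ sufficiently small, $\Phi(\mu)<5<\overline\Phi(\mu)$.*

*(b) With $K$ part of the input, it is NP-hard to decide whether a rational vector $\mu$ satisfies $\Phi(\mu)\le1$, even when $m=K-2$.*

## 3 When is a rank-$K$ model a DCMM model, and with which $P$?

The worst case in Corollary 2.1 is attained by natural random models.

**Corollary 3.1** *Fix $M$ as in (1.1) with $\|M\|\le1$, and let $0<\theta_i\le2^{-1/2}$. Draw $x_1,x_2,\dots$ independently from a distribution on the unit ball whose support contains the unit sphere. Fix $P\in\mathcal P_{K,m}$ with $\psi(\mu,P)\ne1$. Almost surely, for all large $n$:*

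- *$\Omega$ is a DCMM matrix with $K$ communities if and only if $\Phi(\mu)\le1$;*
- *$\Omega$ is a DCMM matrix with community matrix $P$ if and only if $\psi(\mu,P)<1$.*

Indeed, almost surely every point of the sphere lies in the closure of the sample. For each $\rho<1$, the convex hull of the sample then eventually contains the ball of radius $\rho$, and Theorems 2.1–2.2 apply.

Next consider the regime (A)–(B). The spectral decomposition gives (1.1) with $\mu_k=R^2\lambda_{k+1}/\lambda_1\to0$, so $c(\mu,P)\to0$ for each fixed $P$.

**Corollary 3.2** *Fix $K$, $m$ and any $P\in\mathcal P_{K,m}$. A sequence of irreducible rank-$K$ models with $m$ negative eigenvalues that satisfies (A)–(B) can eventually be written as DCMM models with this $P$.*

In this regime, the existence of a DCMM representation therefore excludes no fixed $P$ with the right inertia. This is consistent with the identifiability statement in [10, Remark 4], which requires pure nodes. Our $Z$ is positive, so it has none.

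## 4 How to check the condition

The ellipsoid can be fitted to $\Omega$. We give two ways to do this when $m\le K/2$.

First, let $\Lambda=\mathrm{diag}(\lambda_2,\dots,\lambda_K)$. The NMF problem is solvable if a positive definite matrix $A$ satisfies the semi-definite constraints
$$A\succeq r_ir_i'\quad\text{for all }i,\qquad\mathrm{trace}(A|\Lambda|)\le\lambda_1.\tag{4.1}$$
To see this, take $x_i=A^{-1/2}r_i$ and $M=A^{1/2}\Lambda A^{1/2}/\lambda_1$. The triangle inequality for the trace norm gives $\sum|\mu_k|\le1$. Condition (1.3) tests the single candidate $A=\lambda_1|\Lambda|^{-1}/(K-1)$.

Second, suppose $\Omega(i,j)=\theta_i\theta_j\big(1+\sum_k\sigma_kz_i(k)z_j(k)\big)$, where $\sigma_k=\pm1$ and $|z_i(k)|\le\beta_k$. For the expansion given by the Laplacian, the condition of [12, Theorem 1.1] reads $\sum_k\beta_k^2\le1/(K-1)$. The weaker condition $\sum_k\beta_k\le1$ suffices: take $M$ diagonal with $M(k,k)=\sigma_k\beta_k\sum_\ell\beta_\ell$, and $x_i(k)=z_i(k)/\sqrt{|M(k,k)|}$.

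## 5 Discussion

The threshold $\Phi$ marks the limit of any solvability condition that uses only an enclosing ellipsoid. An individual matrix whose latent positions occupy a small part of the ellipsoid may still be solvable when $\Phi>1$.

We have not decided the boundary case $\psi(\mu,P)=1$ for a general prescribed $P$. We also do not know the best constant in Theorem 2.4. The spectra $(\epsilon,-1,-1,-1)$ with $\epsilon\downarrow0$ show that $\sup\Phi/\underline\Phi$ is at least $10/9$, while the theorem bounds it by $9/8$.

# Supplement

By rotating the $x_i$, we may assume $M=\mathrm{diag}(\mu)$. Let $H=\mathrm{diag}(1,M)$, and let $X\in\mathbb R^{n,K}$ have rows $\theta_i(1,x_i')$. Then $\Omega=XHX'$ and $X$ has rank $K$.

For a $K\times K$ matrix $U$, write $t'$ for its first row and $W=[w_1,\dots,w_K]$ for the remaining $(K-1)\times K$ block. When $P$ is symmetric, the equation $UPU'=H$ says that
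$$t'Pt=1,\qquad WPt=0,\qquad WPW'=M.\tag{S.1}$$
In that case $Z=XU$ satisfies $\Omega=ZPZ'$, and
$$Z(i,k)=\theta_i(t_k+x_i'w_k).\tag{S.2}$$

## A Proof of Theorem 2.1

The main step is the following lemma.

**Lemma A.1** *Let $P\in\mathcal P_{K,m}$ be positive. There are a matrix $U$ satisfying (S.1) and a number $\gamma\le c(\mu,P)$ such that $t_k>0$ and $\|w_k\|^2=\gamma t_k^2$ for all $k$.*

We first deduce the theorem. For (a), choose $D$ with $c(\mu,DPD)<1$, and let $B=(I+\epsilon\mathbf 1\mathbf 1')D$ with $\epsilon>0$. This matrix is positive and non-singular, so $BPB'$ is a positive member of $\mathcal P_{K,m}$. By continuity, $c(\mu,BPB')<1$ for small $\epsilon$.

Apply Lemma A.1 to $BPB'$. By (S.2), the $(i,k)$ entry of $XU$ is at least $\theta_it_k(1-\sqrt\gamma)>0$. Hence $Z=XUB$ is positive and $\Omega=ZPZ'$.

For (b), let $\Omega_s$ be obtained by replacing $M$ with $sM$, where $0<s<1$. Since $\Phi(s\mu)<1$, part (a) gives $\Omega_s=Z_sP_sZ_s'$ with $Z_s$ positive and $P_s$ non-negative. Rescale so that each column of $Z_s$ sums to $1$. Then $\mathbf 1'P_s\mathbf 1=\mathbf 1'\Omega_s\mathbf 1$, so both factors are bounded. A subsequential limit as $s\to1$ factorizes $\Omega$. ∎

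### A.1 Proof of Lemma A.1

Let $\mathcal U$ be the set of solutions of (S.1) with all $t_k>0$. On $\mathcal U$, define
$$F(U)=\sum_{k=1}^K\frac{(Pt)_k}{t_k}\,\|w_k\|^2.$$

*Step 1: some $U\in\mathcal U$ has $F(U)=c(\mu,P)$.* Write $\tau_k=\tau_k(P)$. Let $v_1,\dots,v_K$ be corresponding orthonormal eigenvectors, with $v_1$ positive by Perron's theorem. Take $t=v_1/\sqrt{\tau_1}$, and let row $k$ of $W$ be $\sqrt{\mu_k/\tau_{k+1}}\,v_{k+1}'$. Then (S.1) holds, and $F(U)=\tau_1\|W\|_F^2=c(\mu,P)$.

*Step 2: $F$ attains its minimum.* Since $P$ is positive and $t'Pt=1$, the sum $\sum_kt_k$ is bounded above and bounded away from zero on $\mathcal U$. Hence every $(Pt)_k$ is bounded away from zero.

Along a minimizing sequence we therefore have $\|w_k\|^2\le Ct_k$ for a constant $C$, and a subsequence converges to some $U$. The limit satisfies $UPU'=H$, so it is non-singular. If $t_k=0$ in the limit, then $w_k=0$ too, and $U$ has a zero column. This is impossible. Thus $U\in\mathcal U$, and $U$ minimizes $F$.

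*Step 3: the minimizer is balanced.* At the minimizer, put
$$\gamma_k=\|w_k\|^2/t_k^2,\qquad y_k=\gamma_kt_k,\qquad S=ty'-yt'.$$
Since $S$ is skew-symmetric, $(PS)P+P(PS)'=0$. It follows that $e^{sPS}P(e^{sPS})'=P$. So the curve $Ue^{sPS}$ stays in $\mathcal U$ for small $|s|$. By (S.1), its derivative at $s=0$ is
$$\dot t=y-(t'Py)\,t,\qquad\dot w_k=-t_k\,WPy.$$

The change in $W$ contributes
$$2\sum_k\frac{(Pt)_k}{t_k}\,w_k'\dot w_k=-2(WPt)'(WPy)=0$$
to the derivative of $F$. The term $-(t'Py)t$ also contributes nothing, because the ratios $(Pt)_k/t_k$ are unchanged by scaling $t$. Therefore
$$\begin{aligned}0=\dot F&=\sum_k\gamma_k\big[t_k(Py)_k-y_k(Pt)_k\big]\\&=\sum_{k,\ell}P(k,\ell)\,t_kt_\ell\,\gamma_k(\gamma_\ell-\gamma_k)\\&=-\frac12\sum_{k,\ell}P(k,\ell)\,t_kt_\ell\,(\gamma_k-\gamma_\ell)^2.\end{aligned}$$
As $P$ and $t$ are positive, all $\gamma_k$ have a common value $\gamma$. Finally,
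$$\gamma=\gamma\,t'Pt=F(U)\le c(\mu,P).\qquad∎$$

## B Proof of Theorem 2.2

We need an inequality for congruent diagonal matrices.

**Lemma B.1** *Let $\mu$ and $\nu$ be vectors of the same length, each with nonzero entries in decreasing order. If $B\,\mathrm{diag}(\nu)B'=\mathrm{diag}(\mu)$, then $\|B\|_F^2\ge\sum_k\mu_k/\nu_k$.*

**Proof of Lemma B.1.** By Sylvester's law, $\mu$ and $\nu$ have the same number $q$ of positive entries. Let $B_+$, $M_+$ and $N_+$ be the upper left $q\times q$ blocks of $B$, $\mathrm{diag}(\mu)$ and $\mathrm{diag}(\nu)$. Dropping the contribution of the negative $\nu_k$ gives $B_+N_+B_+'\succeq M_+$.

Put $C=B_+N_+^{1/2}$. The matrices $C'C$ and $CC'$ have the same eigenvalues, so the $k$-th largest eigenvalue of $C'C$ is at least $\mu_k$. The trace of a product of two symmetric matrices is at least the sum of the products of their eigenvalues taken in opposite orders [7]. Hence
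$$\|B_+\|_F^2=\mathrm{trace}(C'CN_+^{-1})\ge\sum_{k\le q}\mu_k/\nu_k.$$
The same argument applied to $-\mu$ and $-\nu$, in reverse order, shows that the lower right block of $B$ has squared Frobenius norm at least $\sum_{k>q}\mu_k/\nu_k$. Adding the two bounds proves the lemma. ∎

Now suppose $\Omega=ZPZ'$ as in the theorem. Since $\Omega$ has rank $K$, the matrices $Z$, $\Omega$ and $X$ have the same column space. So $Z=XU$ for a non-singular $U$, and $UPU'=H$. In particular, $P\in\mathcal P_{K,m}$.

By (S.2), $t_k+x'w_k\ge0$ for all $x$ in the convex hull of the $x_i$. Therefore
$$t_k\ge\rho\|w_k\|\qquad\text{for all }k.\tag{B.1}$$
As $U$ has no zero column, all $t_k$ are positive. As $P$ has no zero row, all $(Pt)_k$ are positive.

Let $D$ be diagonal with $D(k,k)=\sqrt{t_k/(Pt)_k}$, and set
$$T=DPD,\qquad v=D^{-1}t,\qquad\widetilde W=WD^{-1}.$$
Then $v_k=\sqrt{t_k(Pt)_k}$ and $Tv=DPt=v$. From (S.1),
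$$\|v\|=1,\qquad\widetilde Wv=0,\qquad\widetilde WT\widetilde W'=M.$$
The matrix $T$ is non-negative and its eigenvector $v$ is positive, so $\tau_1(T)=1$.

Let $V\in\mathbb R^{K,K-1}$ hold orthonormal eigenvectors for $\tau_2(T),\dots,\tau_K(T)$, all orthogonal to $v$. Applying Lemma B.1 to $B=\widetilde WV$, and then (B.1), gives
$$\psi(\mu,P)\le c(\mu,T)\le\|\widetilde W\|_F^2\le\rho^{-2}\|v\|^2=\rho^{-2}.\qquad∎$$

## C Proof of Theorem 2.3

Take $\xi_1$ positive. The spectral decomposition gives (1.1) with
$$\theta_i=\sqrt{\lambda_1}\,\xi_1(i),\qquad x_i=r_i/R,\qquad\mu_k=R^2\lambda_{k+1}/\lambda_1.$$
The first claim follows from Theorem 2.1(b).

For the second claim, write $\phi=\Phi(\lambda_2,\dots,\lambda_K)$ and $\lambda_*=\max_{k\ge2}|\lambda_k|$. Since $K\ge3$, we have $\phi\ge\sum_{k\ge2}|\lambda_k|>\lambda_*$. By assumption, $\lambda_1/\phi<R^2$ and $K-1<\lambda_1/\lambda_*$. So there is $R_1>0$ with
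$$K-1\le R_1^2\le R^2,\qquad\lambda_1/\phi<R_1^2<\lambda_1/\lambda_*.$$
Choose $0<\rho<1$ with $\rho^2R_1^2\phi>\lambda_1$.

Take a set of unit vectors $x_1,\dots,x_N\in\mathbb R^{K-1}$ that is invariant under permutations and sign changes of the coordinates, and whose convex hull contains the ball of radius $\rho$. Give each vector the weight $\pi_i=(K-1)/(NR_1^2)$. If the weights sum to less than $1$, add the point $x=0$ with the remaining weight. By symmetry,
$$\sum_i\pi_i=1,\qquad\sum_i\pi_ix_i=0,\qquad R_1^2\sum_i\pi_ix_ix_i'=I.$$

The vectors defined by $\xi_1(i)=\sqrt{\pi_i}$ and $\xi_{k+1}(i)=R_1\sqrt{\pi_i}\,x_i(k)$ are thus orthonormal. The matrix $\Omega=\sum_k\lambda_k\xi_k\xi_k'$ has the required eigenvalues, and $\|r_i\|\le R_1\le R$. It has the form (1.1) with $\mu_k=R_1^2\lambda_{k+1}/\lambda_1$, and it is positive because $\|M\|<1$. Since $\Phi(\mu)>\rho^{-2}$, Theorem 2.2 excludes every factorization. ∎

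## D Proof of Theorem 2.4

*The lower bound.* Let $P\in\mathcal P_{K,m}$ have $\tau_1(P)=1$. Let $-s_j$ be the eigenvalue of $P$ paired with $-b_j^2$ in (2.1). All eigenvalues of $P$ lie in $[-1,1]$, exactly $p$ are positive, and their sum is non-negative. Hence $s_j\le1$, $\sum_js_j\le p$, and
$$c(\mu,P)\ge\mu_++\sum_jb_j^2/s_j\ge\underline\Phi(\mu).\tag{D.1}$$

*The upper bound.* If positive numbers $s_1,\dots,s_q$ sum to $1$, then $(1,-s_1,\dots,-s_q)$ is the spectrum of a symmetric non-negative matrix. This is a theorem of Fiedler [5], and it has a short proof. A symmetric matrix with trace zero is orthogonally similar to one with zero diagonal. So this spectrum is realized by a matrix with entries $v_kv_\ell-z_k'z_\ell$, where $\|z_k\|=|v_k|$. Conjugating by a diagonal sign matrix makes all $v_k\ge0$. The entries are then non-negative by Cauchy–Schwarz.

Given a partition, put $S_g=\sum_{j\in I_g}b_j$. For each non-empty group, take such a matrix with $s_j=b_j/S_g$. For each empty group, take the $1\times1$ matrix $[1]$. The direct sum $P$ belongs to $\mathcal P_{K,m}$, and all its positive eigenvalues equal $1$. By the rearrangement inequality,
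$$c(\mu,P)\le\mu_++\sum_jb_j^2/s_j=\mu_++\sum_gS_g^2.$$
Hence $\Phi\le\overline\Phi$.

*Formula (2.4).* Let $E$ be a set of $\ell<p$ indices, put $\nu=\sum_{j\notin E}b_j/(p-\ell)$, and suppose $b_j\ge\nu$ for $j\in E$. For $0<s\le1$, the quantity $b^2/s+\nu^2s$ is at least $2b\nu$. If $b\ge\nu$, it is at least $b^2+\nu^2$. Summing these bounds and using $\sum_js_j\le p$ gives
$$\underline\Phi(\mu)\ge\mu_++\sum_{j\in E}b_j^2+(p-\ell)\nu^2.\tag{D.2}$$
For the integer $\ell$ in (2.4) and $E=\{1,\dots,\ell\}$, we have $b_j>\nu$ on $E$ and $b_j\le\nu$ off $E$. The choice $s_j=\min(1,b_j/\nu)$ attains (D.2), which proves (2.4).

*The factor $9/8$.* We use an exchange argument of the kind familiar in load balancing [4]. Take an optimal partition, and let $S_*$ be its smallest group sum. Moving $b_j$ from another group $I_g$ to a lightest group changes the objective by $2b_j(b_j+S_*-S_g)$. Thus $b_j\ge S_g-S_*$ for all $j\in I_g$. In particular, a group with two or more members has $S_g\le2S_*$.

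The groups with $S_g>2S_*$ are therefore singletons. Let $E$ consist of their members, and let $\ell=|E|<p$. The other $p-\ell$ group sums lie in $[S_*,2S_*]$ and have mean $\nu\le2S_*$, so (D.2) applies. For these groups $(S_g-S_*)(2S_*-S_g)\ge0$. Hence the mean of $S_g^2$ over them is at most
$$3S_*\nu-2S_*^2\le\tfrac98\nu^2.$$
Together with (D.2), this gives $\overline\Phi\le\frac98\underline\Phi$.

*The closed forms.* If $m\le K/2$, then $m\le p$, and both bounds equal $\mu_++\sum_jb_j^2$. If $m=K-1$, then $p=1$ and $\mu_+=0$, and both bounds equal $(\sum_jb_j)^2$ by Cauchy–Schwarz.

For $(K,m)=(5,3)$, we use the inequality of McDonald and Neumann [17]: every irreducible symmetric non-negative $5\times5$ matrix satisfies $\tau_1+\tau_3+\tau_4\ge0$. By continuity, it also holds without irreducibility. It gives $s_2+s_3\le1$ in (D.1), so
$$c(\mu,P)\ge\mu_++b_1^2+(b_2+b_3)^2.$$
The partition $\{1\},\{2,3\}$ attains this value. ∎

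## E Proof of Theorem 2.5

For (a), we exploit the fact, known from [14], that an added zero eigenvalue can enlarge the set of realizable spectra. Let
$$A=\begin{bmatrix}0&1&1\\1&0&2\\1&2&0\end{bmatrix},\qquad E=\mathrm{diag}(1,0,0),\qquad P_\delta=\begin{bmatrix}A&\delta E\\\delta E&A\end{bmatrix}.$$
The eigenvalues of $P_\delta$ are those of $A\pm\delta E$. They are $-2$, twice, and the roots of $(\tau\mp\delta)(\tau-2)=2$. For $0<\delta<1$, each quadratic has one root of each sign, so $P_\delta\in\mathcal P_{6,4}$.

As $\delta\to1$, the spectrum tends to
$$3,\quad\tfrac{1+\sqrt{17}}2,\quad0,\quad\tfrac{1-\sqrt{17}}2,\quad-2,\quad-2.$$
The contribution of the three entries $-1$ of $\mu$ to $c(\mu,P_\delta)$ therefore tends to
$$3\Big(\frac2{\sqrt{17}-1}+\frac12+\frac12\Big)<4.93.$$
Fix $\delta$ close to $1$, and then take $\epsilon$ small. This gives $\Phi(\mu)<5$.

On the other hand, $p=2$, so every partition puts two of the three values $b_j=1$ in the same group. Hence $\overline\Phi(\mu)>2^2+1^2=5$.

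For (b), we reduce from the NP-complete problem PARTITION [18], following an idea of Borobia and Canogar [3]. Given positive integers $h_1,\dots,h_m$ with sum $2h$, let $K=m+2$. Let $\mu$ consist of the numbers $1,-h_1^2,\dots,-h_m^2$, each divided by $1+2h^2$. If the integers split into two groups of sum $h$, then $\Phi(\mu)\le\overline\Phi(\mu)\le1$.

Conversely, suppose $\Phi(\mu)\le1$. The infimum defining $\Phi$ is attained. Indeed, the symmetric non-negative matrices with $\tau_1=1$ form a compact set, and a bound on $c(\mu,P)$ keeps their eigenvalues away from zero.

Take a minimizer $P$ with $\tau_1=1$, and let $-s_j$ be the eigenvalue paired with $-h_j^2$. By Cauchy–Schwarz and $\sum_js_j\le1+\tau_2\le2$,
$$1+2h^2\ge\frac1{\tau_2}+\sum_j\frac{h_j^2}{s_j}\ge1+\frac{4h^2}{\sum_js_j}\ge1+2h^2.$$
Equality holds throughout. So $\tau_2=1$, $s_j=h_j/h$ for all $j$, and $\mathrm{trace}(P)=0$.

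The Perron root of $P$ is double, so after a permutation $P$ is a direct sum of at least two irreducible blocks. Each block is non-singular and non-negative, and thus has a positive eigenvalue. There are therefore exactly two blocks, each with $1$ as its only positive eigenvalue. Both have trace zero, so the $s_j$ belonging to each block sum to $1$. This splits the $h_j$ into two groups of sum $h$. ∎
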